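# The Bandwidth of Adaptive Selection: Tight Bounds for Graph Implicit Models on Undirected Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contractive graph implicit model (GIM), influence vanishes with distance. AdaGIM responds by letting each node select from its trajectory instead of reading the equilibrium. We determine what selection can achieve when two $K$-bit strings must be compared across distance about $L$ on an undirected chain. We consider single-core models of width $d\ge10$ with symmetric normalized aggregation and $\rho$-Lipschitz node updates, $\rho\le1$, whose states, horizon and readout sensitivity are polynomially bounded in $L$. The optimal number of iterations is

$$\Theta\!\left(\frac{L^2}{\log L}+\frac{KL^2}{d\log^3L}\right),$$

and the optimal value of $1/(1-\rho)$ is smaller by a factor $\Theta(\log L)$. The lower bound covers every nonlinear update and selection rule in this class. AdaGIM attains it, given positional features and length-dependent weights. Equilibrium readouts in the same class need width $\Omega(K/\log L)$. For $K=\Theta(L)$, selection therefore reduces nearly linear width to a constant, at the price of nearly cubic depth.

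## 1 Introduction

Graph implicit models define node representations as the fixed point of a message-passing map (Gu et al., 2020). Contraction makes this fixed point unique, but it also limits its range (Liu et al., 2022). Anonymous (2027) quantifies the limitation on chain-parity: with contraction factor $\rho$, the influence of a bit at distance $L$ decays like $\rho^L$. That work proposes AdaGIM, in which a gate retains intermediate iterates. It leaves open whether input-dependent gates escape the decay, and its obstruction disappears when $\rho$ approaches one quickly enough with $L$.

This raises a question: *with the best selection rule and the best contraction factor, what can a GIM compute at long range?* A trajectory contains many vectors and an equilibrium only one, so a trajectory may carry more information across an edge. Parity cannot reveal this advantage, because one bit crossing each edge suffices. We therefore use a task in which all the bits must travel.

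**The $(K,L)$ chain-matching task.** For $1\le K\le L/2$, take the undirected chain on $\{-L,\dots,L\}$. For $1\le j\le K$, node $\pm(L-j)$ carries a bit $x_j^\pm$. All other features are zero. Node $0$ must decide whether $x^-=x^+$.

Existing arguments account for distance and volume separately. At polynomial sensitivity, the vanishing-influence bound gives $1-\rho=O(\log L/L)$. Diffusion arguments, which track one source or one pair of nodes, give depth requirements of order $L^2$ (Di Giovanni et al., 2024; Bianchi, 2026). Counting $O(\log L)$-bit numbers across an edge, as in Loukas (2020), gives depth $\Omega(K/(d\log L))$. We show that, up to logarithms, the costs of diffusion and volume *multiply*. Under Assumptions 2.1 and 2.2 below (symmetric nonexpansive propagation and polynomial gain), our contributions are:

- We bound the information that reaches a node from far away on any bounded-degree graph, in terms of the number of small Laplacian eigenvalues (Theorem 3.2). States are exact real vectors.
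- We deduce lower bounds for chain-matching and attain them, up to constants, with AdaGIM and positional features (Theorem 2.4). For $K=\Theta(L)$ and constant width $d\ge10$, the optimal depth is $\Theta(L^3/\log^3L)$ and the optimal gap is $1-\rho=\Theta(\log^4L/L^3)$.
- We separate selection from equilibrium readout. Width $10$ suffices for the former, while the latter needs width $\Omega(K/\log L)$.

Related work and the origins of our techniques are discussed in Appendix A.

## 2 The cost of selection on undirected chains

**Setting.** Let $\hat A=D^{-1/2}(A+I)D^{-1/2}$, where $A$ is the adjacency matrix of an undirected graph and $D$ is the degree matrix of $A+I$. The state $H^t$ has one row $H_i^t\in\mathbb R^d$ per node. We use Euclidean and Frobenius norms for states, and the spectral norm for operators. Logarithms are natural unless indicated.

**Assumption 2.1 (Symmetric nonexpansive propagation).** Starting from $H^0=0$, the model iterates

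$$H_i^{t+1}=(1-\alpha)H_i^t+\alpha F_i\big(x_i,(\hat AH^t)_i\big)\tag{1}$$

for a fixed budget $T\in\mathbb N\cup\{\infty\}$. Here $0<\alpha\le1$, and each $F_i(x_i,\cdot)$ is $\rho$-Lipschitz with $\rho\le1$.

The maps $F_i$ are otherwise arbitrary and may depend on the node's position. Put $r=1-\alpha(1-\rho)$ and define the *horizon* $M=\min\{T,1/(1-r)\}$. One step of (1) is $r$-Lipschitz, and $\sum_{t<T}r^t\le M$.

**Assumption 2.2 (Gain at most $G$).** We have $M\le G$, and $\|H^t\|\le G$ for all inputs and times. The score $s$ at the output node $v$ satisfies

$$|s(x)-s(x')|\le G\sup_{t\le T}\|H_v^t(x)-H_v^t(x')\|.$$

The model has an *equilibrium readout* if $T=\infty$ and this inequality holds with the supremum replaced by $\|H_v^\star(x)-H_v^\star(x')\|$, where $H^\star$ is the fixed point. A model *solves* a task if every positive input scores at least $1$ more than every negative input.

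**AdaGIM.** One AdaGIM core without LayerNorm uses $F_i(x_i,h)=\phi(hW+U_i(x_i))$, where $U_i$ is the input embedding. Its weights are $W=\rho(I-S)(I+S)^{-1}$ with $S$ skew-symmetric. Each node keeps a selected state, with $Z^0=0$ and

$$Z_v^t=a^tH_v^t+(1-a^t)Z_v^{t-1},\qquad a^t=q^t\sigma^t,$$

$$q^t=1-e^{-\|H_v^t-H_v^{t-1}\|^2/\tau_q^2},\qquad \sigma^t=\operatorname{sigmoid}\big(\mathrm{MLP}([H_v^t,H_v^{t-1}])/\tau_g\big).$$

The MLP has one hidden layer of $d$ GELU units. A linear head reads $Z_v^T$, or its limit when $T=\infty$.

**Lemma 2.3 (Gain of AdaGIM).** *Suppose Assumption 2.1 holds and $\Lambda\ge2$ bounds $\|H^1\|$, $M$, $1/\tau_q$, $\operatorname{Lip}(\mathrm{MLP})/\tau_g$ and the norm of the head. Then the core has gain at most $11\Lambda^7$.*

**Theorem 2.4 (Optimal cost of chain-matching).** *There are absolute constants $\nu_0\ge1$ and $C$ with the following property. Fix $\nu\ge\nu_0$. Let $L$ be sufficiently large in terms of $\nu$, let $1\le K\le L/2$ and $d\ge10$, and set*

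$$\mathcal T=\frac{L^2}{\log L}+\frac{KL^2}{d\log^3L}.$$

*For width-$d$ models satisfying Assumptions 2.1–2.2 with $G=L^\nu$, and a constant $c_\nu>0$:*

1. *Every model that solves $(K,L)$ chain-matching has $\alpha T\ge c_\nu\mathcal T$ and $1-\rho\le \log L/(c_\nu\mathcal T)$.*
2. *Some single-core ReLU AdaGIM with $\alpha=1$ and position-dependent input embedding solves the task with $T\le C\mathcal T$ and $1-\rho\ge\log L/(C\mathcal T)$. The same weights solve it with $T=\infty$.*
3. *Every model that solves the task with an equilibrium readout has $d\ge c_\nu K/\log L$.*

Section 3 explains the lower bounds and Section 4 gives the construction. Full proofs are in Appendices B–D.

## 3 A bandwidth bottleneck in graph implicit models

Consider any graph of maximum degree $\Delta\ge1$. Let $B$ be the ball of integer radius $R$ around $v$, and let $\hat A_B$ be the corresponding principal submatrix of $\hat A$. Suppose $G\ge2$ and $10\log G\le R\le G$. Define

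$$\mu=\frac{10\log G}{R},\quad \gamma=\frac1{\Delta+1},\quad \kappa=\frac{10\mu^2}{\gamma},\quad \lambda=\frac{3\kappa}{\gamma},\quad V_*=\frac{8G^{-18}}{\kappa\mu^2}.$$

Let $\Pi$ project onto the eigenvectors of $I-\hat A_B$ with eigenvalue at most $\lambda$. We call these the *slow modes* and write $N$ for their number. Let $Y^t(x)$ be the matrix with rows $e^{-\mu\operatorname{dist}(v,i)}H_i^t(x)$ for $i\in B$.

**Lemma 3.1 (Dissipation of fast modes).** *Under Assumption 2.1, let inputs $x,x'$ agree on $B$ and have states of norm at most $G$. Then $f^t=Y^t(x)-Y^t(x')$ satisfies*

$$\|f^{t+1}\|^2\le\|f^t\|^2+\alpha\kappa\Big(\|f^t\|^2+V_*-3\|(I-\Pi)f^t\|^2\Big).\tag{2}$$

**Theorem 3.2 (Bandwidth bound).** *Under Assumption 2.1, let $T\le G$. Let $\mathcal X$ be a nonempty finite set of inputs that agree on $B$ and have states of norm at most $G$. Suppose that any two of them produce states differing by at least $1/G$ at some time $t\le T$, at $v$ or a neighbor of $v$. Then*

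$$\log|\mathcal X|\le18\,\alpha T\,\lambda N d.$$

*Moreover, $|\mathcal X|=1$ if $\alpha T\lambda\le\log G$.*

The difficulty is that a nonlinear update can move information between slow and fast modes at every step, so the modes cannot be analyzed separately. We instead consider an observer who knows part of a random input, and we track the observer's remaining variance. When that variance lies mostly in fast modes, (2) stops it from growing. When it lies mostly in slow modes, revealing $O(Nd)$ bits removes a constant fraction of it. The observer needs only $O(\alpha T\lambda)$ such messages to follow the entire trajectory.

On a chain, $\lambda=\Theta(\log^2G/R^2)$ and $N=O(\log G)$. Hence $O(d\log^3G/R^2)$ bits arrive per iteration. Chain-matching requires $K$ bits to arrive, by the next lemma.

**Lemma 3.3 (Cut and paste).** *Suppose a model satisfying Assumptions 2.1–2.2 solves chain-matching. For distinct strings $x,y$,*

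$$\sup_{t\le T}\max_{i\in\{0,1\}}\|H_i^t(x,x)-H_i^t(y,y)\|\ge G^{-2}.$$

*For an equilibrium readout, the same bound holds for the equilibria.*

**Remark 3.4 (Untied layers).** With $\rho=1$, the proof of $\alpha T\ge c_\nu\mathcal T$ allows $F_i$ to depend on $t$. It therefore also covers deep GCNs with nonexpansive layers, input injection and jumping-knowledge readouts (Xu et al., 2018), at polynomial gain.

**Remark 3.5 (The aggregation assumption is needed).** Direct both arms toward node $0$ and take $\rho=1-1/L$. Use $h_i\leftarrow\rho h_{\mathrm{pred}(i)}+x_i$ on the arms and $h_0\leftarrow\rho(h_{-1}-h_1)/2$. The nearest mismatch arrives with magnitude at least $1/8$, so the score $8\max_t|h_0^t|$ solves the task in $L$ steps at width one. Thus contraction alone does not imply our bound.

## 4 An optimal construction with AdaGIM

The construction makes the bits take turns on the chain. A slowly converging coordinate serves as a clock, ReLU thresholds release the bits on schedule, and the gate records any imbalance at node $0$.

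**Lanes and slots.** Set

$$k=\min\Big\{K,\Big\lfloor\frac{d-2}8\Big\rfloor\Big\},\quad \ell=\Big\lfloor\frac{\log_2L}4\Big\rfloor,\quad n=\Big\lceil\frac K{k\ell}\Big\rceil,\quad \tau=\Big\lceil\frac{L^2}{\log^2L}\Big\rceil,$$

$$T_1=\tau\big(n+\lceil40\log L\rceil\big),\qquad\beta=L^{-1/T_1},\qquad\varepsilon=\frac{1-\beta}{4k}.$$

Split $1,\dots,K$ into at most $k$ *lanes* of $n\ell$ consecutive indices. Split each lane into *slots* of $\ell$ consecutive indices. The last lane and slot may be incomplete. Index $j$ has a slot number $p_j\in\{0,\dots,n-1\}$ and a rank $h_j\in\{1,\dots,\ell\}$ within its slot. For large $L$,

$$T_1=O(\mathcal T),\qquad 1-\beta\ge\frac{\log L}{2T_1}\ge L^{-3},\qquad -\log\beta\le\frac1\tau.\tag{3}$$

**Propagation.** Divide row $i$ of the state by $\sqrt{D_{ii}}$. Since ReLU is positively homogeneous, this replaces $\hat A$ by the random-walk matrix $P=D^{-1}(A+I)$. In these units, we use one clock coordinate $c$ and four coordinates $z_\pm,y_\pm$ per lane:

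$$\begin{aligned}c^{t+1}&=\operatorname{ReLU}(\beta Pc^t+1),\\ z_\pm^{t+1}&=\operatorname{ReLU}(\varepsilon Pc^t+u_\pm),\\ y_\pm^{t+1}&=\operatorname{ReLU}(\beta Py_\pm^t+\varepsilon Pz_\pm^t).\end{aligned}\tag{4}$$

At every node, $c^t=(1-\beta^t)/(1-\beta)$. For each $j$ in the lane, the bias $u_\pm$ at node $\pm(L-j)$ is

$$\varepsilon\big(2^{-h_j}x_j^\pm/L-c^{p_j\tau}\big).$$

At all other nodes it is $-1$. The *signal* of the lane is $w^t=y_-^t(0)-y_+^t(0)$.

**Lemma 4.1 (Every mismatch is visible).** *Let $L$ be large and $\delta=\varepsilon^2L^{-32}$. If $x^-$ and $x^+$ agree on a lane, its signal is identically zero. Otherwise $|w^t|\ge\delta$ for some $1\le t\le T_1$.*

The slots are much shorter than the diffusion time $L^2$, so their responses overlap at node $0$. The proof uses a Laplace transform to show that they cannot cancel.

**Selection gate.** The function $\chi(z)=\operatorname{GELU}(z)+\operatorname{GELU}(-z)=z\operatorname{erf}(z/\sqrt2)$ vanishes at zero and increases with $|z|$. Take $\tau_q=1/L$, $\tau_g=1$, and

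$$\mathrm{MLP}=C'\log L\,\Big(-1+\sum_{\text{lanes}}\frac{\chi(w^t/\delta)}{\chi(1)}\Big)\tag{5}$$

for a large absolute constant $C'$. This uses at most $2k$ hidden units. The score is eight times the clock coordinate of the selected state. Appendix D verifies the margin and realizes (4) with Cayley weights.

## 5 Limitations and scope

Our results concern one core, run for a fixed budget or to its limit. We do not treat stacked cores or a global stopping rule. LayerNorm is covered only when the complete node update is $\rho$-Lipschitz. Theorem 3.2 holds on all bounded-degree graphs, but we prove tightness only on chains. The construction uses positional features, length-dependent weights and a large polynomial gain. It establishes what AdaGIM can represent, and we make no claim that training finds it.

## 6 Conclusion

Under symmetric nonexpansive propagation and polynomial gain, selection lets a narrow model reuse an edge over time, which an equilibrium readout cannot do. On chain-matching, the optimal rate of this reuse is $\Theta(d\log^3L/L^2)$ bits per iteration, after a delay of $\Theta(L^2/\log L)$. AdaGIM attains both, so no other gate or nonlinearity in this class improves on it by more than a constant factor.

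## References

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

Anonymous. Dissecting long-range dependency in graph implicit models. Under review at *ICLR*, 2027.

F. M. Bianchi. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.

P. Collet and J.-P. Eckmann. The definition and measurement of the topological entropy per unit volume in parabolic PDEs. *Nonlinearity*, 12, 1999.

E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109, 1987.

F. Di Giovanni, T. K. Rusch, M. M. Bronstein, A. Deac, M. Lackenby, S. Mishra, and P. Veličković. How does over-squashing affect the power of GNNs? *TMLR*, 2024.

M. Emami, M. Sahraee-Ardakan, S. Rangan, and A. K. Fletcher. Input-output equivalence of unitary and contractive RNNs. *NeurIPS*, 2019.

C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 39, 1967.

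M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing*, 12, 2016.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 2, 1950.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

J. Liu, B. Hooi, K. Kawaguchi, and X. Xiao. MGNNI: Multiscale graph neural networks with implicit layers. *NeurIPS*, 2022.

A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020.

W. Thomson. On the theory of the electric telegraph. *Proc. Royal Soc. London*, 7, 1855.

K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

## A Extended related work

**Range and over-squashing.** Liu et al. (2022) and Anonymous (2027) bound the influence of one input on an equilibrium. Bianchi (2026) shows that restart diffusion needs a number of updates quadratic in its range. Alon & Yahav (2021) identify fixed-width states as a bottleneck. Di Giovanni et al. (2024) relate the depth needed to mix two features to commute time. Loukas (2020) derives depth–width bounds for finite-precision networks from distributed computing. Theorem 3.2 differs in bounding the joint information in a real-valued trajectory, at a rate that decreases with distance.

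**Diffusive systems.** The inverse-square signalling rate of a *linear* diffusive cable goes back to Thomson (1855). Lemma 3.1 uses the exponential weights of Davies (1987), and the last assertion of Theorem 3.2 is the usual Gaussian consequence of that method. The idea that slow modes control a dissipative system appears in Foias & Prodi (1967). Collet & Eckmann (1999) study entropy per unit time and volume for parabolic equations. Our conditional-variance argument gives a finite-time bound for signals entering from a distance.

**Other tools.** Lemma 3.3 is an approximate version of the fooling-set argument for equality (Kushilevitz & Nisan, 1997). Its equilibrium case parallels lower bounds for locally checkable proofs (Göös & Suomela, 2016). The dilation in Appendix D.3 is due to Halmos (1950). Making ReLU recurrences orthogonal by adding inactive units is due to Emami et al. (2019).

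## B Gain of the selection gate

*Proof of Lemma 2.3.* The increments satisfy $\sum_t\|H^t-H^{t-1}\|\le M\|H^1\|\le\Lambda^2$. Hence $\|H^t\|\le\Lambda^2$, and $\|Z_v^t\|\le\Lambda^2$ by convexity. Write $g_t=\|H_v^t-H_v^{t-1}\|$. Since $1-e^{-u^2}\le u$ for $u\ge0$, we have $q^t\le\Lambda g_t$. The gates are therefore summable, and $Z_v^t$ converges when $T=\infty$.

Consider a second input, marked by bars, whose trajectory at $v$ stays within $\epsilon$ of the first. Then

$$|q^t-\bar q^t|\le2\Lambda^2\epsilon(g_t+\bar g_t),\qquad|\sigma^t-\bar\sigma^t|\le\Lambda\epsilon.$$

Using $|a^t-\bar a^t|\le|q^t-\bar q^t|+q^t|\sigma^t-\bar\sigma^t|$, we get $\sum_t|a^t-\bar a^t|\le5\Lambda^4\epsilon$. At node $v$,

$$Z^t-\bar Z^t=(1-a^t)(Z^{t-1}-\bar Z^{t-1})+a^t(H^t-\bar H^t)+(a^t-\bar a^t)(\bar H^t-\bar Z^{t-1}).$$

Induction gives $\|Z_v^t-\bar Z_v^t\|\le\epsilon+2\Lambda^2\sum_{u\le t}|a^u-\bar a^u|\le11\Lambda^6\epsilon$. The head contributes one more factor $\Lambda$. □

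## C Bandwidth bounds

### C.1 Proof of Lemma 3.1

Write $f=f^t$ and $d_i=\operatorname{dist}(v,i)$. Define $\tilde A_{ij}=\hat A_{ij}e^{\mu(d_j-d_i)}$ for $i,j\in B$. The weighted difference between the two aggregated states on $B$ is $\tilde Af+b$, where $b$ collects the contributions from outside $B$. Only rows at distance $R$ receive such contributions, so $\|b\|\le2Ge^{-\mu R}=2G^{-9}$.

Both inputs use the same nonexpansive maps on $B$. Convexity of the squared norm gives

$$\|f^{t+1}\|^2\le(1-\alpha)\|f\|^2+\alpha\|\tilde Af+b\|^2.\tag{6}$$

Split the exponential into its odd and even parts to write $\tilde A=\hat A_B+S+E$, with $S$ skew-symmetric. Distances differ by at most one along an edge, and $\hat A_B$ is nonnegative with norm at most one. Entrywise comparison and $\mu\le1$ therefore give

$$\|S\|\le\sinh\mu\le1.2\mu,\qquad\|E\|\le\cosh\mu-1\le0.6\mu^2.$$

In particular, $\|S+E\|\le2\mu$ and $\|\tilde A\|\le3$.

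The matrix $\hat A$ is similar to a stochastic matrix with diagonal entries at least $\gamma$. Its spectrum, and hence that of $\hat A_B$, lies in $[-1+2\gamma,1]$. With $\mathcal E=\langle f,(I-\hat A_B)f\rangle$, it follows that

$$\|\hat A_Bf\|^2\le\|f\|^2-2\gamma\mathcal E,\qquad\|(I-\hat A_B)f\|^2\le2\mathcal E.$$

Since $\langle f,Sf\rangle=0$,

$$2\langle\hat A_Bf,Sf\rangle=-2\langle(I-\hat A_B)f,Sf\rangle\le\gamma\mathcal E+\frac{2.88\mu^2}{\gamma}\|f\|^2.$$

The remaining terms of $\|\tilde Af\|^2$ satisfy $2\langle\hat A_Bf,Ef\rangle+\|(S+E)f\|^2\le5.2\mu^2\|f\|^2$. Young's inequality also gives

$$\|\tilde Af+b\|^2\le\|\tilde Af\|^2+9\mu^2\|f\|^2+2\mu^{-2}\|b\|^2.$$

Because $\gamma\le1/2$, we have $14.2+2.88/\gamma\le10/\gamma$. Combining these estimates,

$$\|\tilde Af+b\|^2\le(1+\kappa)\|f\|^2+\kappa V_*-\gamma\mathcal E.$$

Finally, $\gamma\mathcal E\ge\gamma\lambda\|(I-\Pi)f\|^2=3\kappa\|(I-\Pi)f\|^2$. Substituting into (6) proves (2). □

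### C.2 Proof of Theorem 3.2

Since $\mu\ge1/G$ and $\kappa\ge20\mu^2$,

$$V_*\le0.4\,G^{-14},\qquad(2+3\kappa)V_*\le7G^{-14}.\tag{7}$$

By hypothesis, distinct inputs in $\mathcal X$ satisfy

$$\max_{1\le t\le T}\|Y^t(x)-Y^t(x')\|^2\ge e^{-2}G^{-2}.\tag{8}$$

Dropping the negative term in (2) gives $\|f^t\|^2+V_*\le V_*e^{\alpha\kappa t}$. If $\alpha T\lambda\le\log G$, this is at most $GV_*<e^{-2}G^{-2}$. No pair can then satisfy (8), which proves the last assertion.

**Conditional variance.** For a partition $\mathcal P$ of $\mathcal X$, draw $X$ uniformly from $\mathcal X$ and then $X'$ uniformly from the cell of $X$. At time $t$, define

$$V=\mathbb E\|Y^t(X)-Y^t(X')\|^2=2\,\mathbb E\big\|Y^t-\mathbb E[Y^t\mid\mathcal P]\big\|^2.$$

Projecting by $\Pi$ and $I-\Pi$ splits this as $V=V^{\rm slow}+V^{\rm fast}$. Refining $\mathcal P$ increases neither part. Let $\mathsf H(\mathcal P)$ be the Shannon entropy of the cell of $X$, and put $m=Nd$.

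**One refinement.** Suppose $V^{\rm slow}>V/2$, which forces $m\ge1$. We show that some refinement reduces $V$ to at most $3V/4$ and adds at most $9m$ to the entropy.

Write $\Pi(Y^t-\mathbb E[Y^t\mid\mathcal P])$ in orthonormal coordinates as $\xi\in\mathbb R^m$. Then $\mathbb E\|\xi\|^2\le V/2$. Set $h=\sqrt{V/(4m)}$, round $\xi/h$ to a nearest point $J\in\mathbb Z^m$, and split every cell according to $J$.

Within a new cell, the slow components have squared distance at most $mh^2=V/4$. The fast part remains at most $V/2$. The new variance is thus at most $3V/4$.

Rounding gives $|J_i|\le2|\xi_i|/h$, so $\mathbb E\|J\|^2\le8m$. Apply Gibbs' inequality against the distribution proportional to $e^{-\|z\|^2}$ on $\mathbb Z^m$. The added entropy is at most

$$\mathsf H(J)\le\mathbb E\|J\|^2+m\log\sum_{z\in\mathbb Z}e^{-z^2}\le9m.$$

**Counting refinements.** Start at $t=0$ with the trivial partition, so that $V=0$. At each time $t<T$, refine repeatedly while both $V\ge2V_*$ and $V^{\rm slow}>V/2$. Then advance to time $t+1$ with the current partition. Averaging (2) over $(X,X')$ leaves two cases for an advance:

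- If $V<2V_*$, then $V$ increases by at most $3\alpha\kappa V_*$.
- Otherwise $V+V_*\le3V/2\le3V^{\rm fast}$, and $V$ does not increase.

Thus $V\le(2+3\kappa)V_*$ throughout, and its total increase is at most $3\alpha\kappa TV_*$. Each refinement lowers $V$ by at least $V_*/2$. There are therefore at most $6\alpha\kappa T$ refinements, and the final partition satisfies

$$\mathsf H(\mathcal P)\le54\,\alpha\kappa Tm.$$

**The final partition identifies the input.** It refines all earlier partitions, so by (7) its variance is at most $7G^{-14}$ at every time. Summing over $t$ and using (8),

$$\Pr(X\ne X')\le e^2G^2\cdot7TG^{-14}\le52\,G^{-11}\le\tfrac14.$$

In a cell with two or more elements, $X\ne X'$ with probability at least $1/2$. Hence at least half of the inputs lie in singleton cells, and $\mathsf H(\mathcal P)\ge\frac12\log|\mathcal X|$. Since $\kappa\le\lambda/6$, we obtain $\log|\mathcal X|\le108\,\alpha\kappa Tm\le18\,\alpha T\lambda Nd$. □

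### C.3 Proof of Lemma 3.3

Let $\epsilon$ be the supremum in the statement. Define $\tilde H^t$ to equal $H^t(x,x)$ on nodes $i\le0$ and $H^t(y,y)$ on nodes $i\ge1$. This sequence satisfies (1) for the input $(x,y)$, except at nodes $0$ and $1$. At each of these nodes, the error is at most $\epsilon/3$ per step. Therefore

$$\|\tilde H^t-H^t(x,y)\|\le\epsilon\sum_{u<t}r^u\le G\epsilon.$$

Since $\tilde H_0^t=H_0^t(x,x)$, we obtain $1\le|s(x,x)-s(x,y)|\le G^2\epsilon$.

For an equilibrium readout, define $\epsilon$ from the two equilibria and paste them in the same way. The result has fixed-point residual at most $\epsilon$ for $(x,y)$. It is therefore within $\epsilon/(1-r)\le G\epsilon$ of $H^\star(x,y)$, and the same conclusion follows. □

### C.4 Proof of Theorem 2.4, parts 1 and 3

Let $G=L^\nu$ and $T'=\min\{T,\lceil5\log G/(1-r)\rceil\}$, with $T'=T$ if $r=1$. Since $M\le G$, we have $T'\le G^3$. For $T'<t\le T$,

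$$\|H^t-H^{T'}\|\le r^{T'}\|H^{t-T'}-H^0\|\le G^{-4}.$$

By Lemma 3.3, the $2^K$ inputs $(x,x)$ are pairwise separated by at least $G^{-2}-2G^{-4}\ge G^{-3}$ within the first $T'$ steps. They agree on the ball of radius $R=\lfloor L/2\rfloor-1$ around node $0$. Theorem 3.2 thus applies with $G^3$ and $T'$ in place of $G$ and $T$, and with $\lambda=\Theta_\nu(\log^2L/L^2)$.

On this ball, $I-\hat A_B$ is tridiagonal, with diagonal entries $2/3$ and off-diagonal entries $-1/3$. Its eigenvalues are

$$\frac43\sin^2\frac{\pi j}{4(R+1)}\ge\frac{j^2}{3(R+1)^2},\qquad1\le j\le2R+1.$$

Hence $N\le\sqrt{3\lambda}(R+1)=O_\nu(\log L)$. The two assertions of Theorem 3.2 give

$$\alpha T'=\Omega_\nu\Big(\frac{KL^2}{d\log^3L}\Big),\qquad\alpha T'=\Omega_\nu\Big(\frac{L^2}{\log L}\Big).$$

Part 1 follows because $T'\le T$ and, when $\rho<1$, $\alpha T'\le6\log G/(1-\rho)$.

For part 3, consider the $2^K$ vectors $(H_0^\star(x,x),H_1^\star(x,x))$. They lie in the ball of radius $G$ in $\mathbb R^{2d}$ and are $G^{-2}$-separated by Lemma 3.3. Comparing volumes gives $2^K\le(1+2G^3)^{2d}$. □

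## D Analysis of the construction

Throughout this appendix, $L$ exceeds an absolute constant.

### D.1 Neighboring sources have similar responses

**Lemma D.1.** *Let $\zeta\in\mathbb C$ have real part $\zeta_0\in[1/\tau,2/\tau]$ and satisfy $|\zeta|\le4\zeta_0$. Put $\Gamma_i=\sum_{u\ge0}P^u(i,0)e^{-\zeta u}$ and $\eta=14\log L/L$. For $1\le i\le L$,*

$$|\Gamma_i|\ge\tfrac12L^{-28},\qquad|\Gamma_i/\Gamma_{i-1}-1|\le\eta.$$

*Proof.* Let $\theta_i$ be the time that the walk $P$ takes to reach $i-1$ from $i$, and set $m_i(\zeta)=\mathbb Ee^{-\zeta\theta_i}$. The strong Markov property gives $\Gamma_i=m_i(\zeta)\Gamma_{i-1}$. It also gives $\Gamma_0=1/(1-\mathbb Ee^{-\zeta\theta_0})$, where $\theta_0$ is the return time to $0$. Hence $|\Gamma_0|\ge1/2$.

From $1-e^{-\zeta\theta}=\int_0^\theta\zeta e^{-\zeta u}\,du$, we get

$$|1-m_i(\zeta)|\le4\big(1-m_i(\zeta_0)\big).$$

At the real argument $\zeta_0$, conditioning on the first step gives

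$$m_L=\frac1{2e^{\zeta_0}-1},\qquad m_i=\frac1{3e^{\zeta_0}-1-m_{i+1}}\quad(i<L).$$

Define $\psi>0$ by $2\cosh\psi=3e^{\zeta_0}-1$. Then $e^\psi\ge3e^{\zeta_0}-2\ge2e^{\zeta_0}-1$, so $m_L\ge e^{-\psi}$. Downward induction gives $m_i\ge e^{-\psi}$ for every $i$. Moreover, $\psi^2\le3(e^{\zeta_0}-1)\le12/\tau$. Thus $|1-m_i(\zeta)|\le4\psi\le\eta$, and

$$|\Gamma_i|\ge\tfrac12(1-\eta)^L\ge\tfrac12e^{-2\eta L}=\tfrac12L^{-28}.\qquad\square$$

### D.2 Proof of Lemma 4.1

Before time $T_1$, each clock increment is at least $1/L$. At node $\pm(L-j)$, the release coordinate therefore equals

$$z_\pm^{t+1}=\varepsilon(c^t-c^{p_j\tau})_++\frac\varepsilon L2^{-h_j}x_j^\pm\,\mathbf 1\{t\ge p_j\tau\}.$$

At all other nodes it is zero, because $\varepsilon c^t<1$.

The preactivations of $y_\pm$ are nonnegative, so these coordinates evolve linearly. By reflection symmetry, the input-independent terms cancel in $w^t$. Write $\xi_j=x_j^--x_j^+$. Summing over the indices in the lane,

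$$w^t=\frac{\varepsilon^2}L\sum_j2^{-h_j}\xi_j\sum_{u=1}^{t-p_j\tau-1}\beta^{u-1}P^u(0,L-j).\tag{9}$$

This proves the first assertion. With (3), it also gives $|w^t|\le\varepsilon^2L^3$.

Now let $p$ be the first slot containing a mismatch, and let $j_0$ be the first index of that slot. Then $w^t=0$ for $t\le p\tau$. For $\vartheta\in[-\pi,\pi]$, set $\omega=(1+\mathrm i\vartheta)/\tau$ and $\zeta=\omega-\log\beta$. By (3), Lemma D.1 applies to $\zeta$. Nodes $0$ and $L-j$ have equal degrees, so $P^u(0,L-j)=P^u(L-j,0)$. Summing geometric series in (9) gives

$$\sum_{u\ge0}w^{p\tau+u}e^{-\omega u}=\frac{\varepsilon^2\,\Gamma_{L-j_0}}{L\beta(e^\omega-1)}\,\Phi(\vartheta),\tag{10}$$

where

$$\Phi(\vartheta)=\sum_{j\ge j_0}2^{-h_j}\xi_j\,e^{-(1+\mathrm i\vartheta)(p_j-p)}\,\frac{\Gamma_{L-j}}{\Gamma_{L-j_0}}.$$

Let $\Phi_0$ be the same sum with every ratio replaced by one. Its mean over $\vartheta$ is $\sum_{j:p_j=p}2^{-h_j}\xi_j$. This is the difference of two distinct $\ell$-digit binary fractions, so its modulus is at least $2^{-\ell}\ge L^{-1/4}$.

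For $j$ in slot $p+u$, the ratio is a product of fewer than $(u+1)\ell$ factors, each within $2\eta$ of one. The weights $2^{-h_j}$ in a slot sum to less than one. Hence, uniformly in $\vartheta$,

$$|\Phi-\Phi_0|\le\sum_{u\ge0}e^{-u}\big(e^{2\eta\ell(u+1)}-1\big)=O(\log^2L/L).$$

Some $\vartheta$ therefore has $|\Phi(\vartheta)|\ge\frac12L^{-1/4}$. Since $|\beta(e^\omega-1)|\le1$, the modulus of (10) is then at least $2\varepsilon^2L^{-30}$.

Finally, $\sum_{u\ge0}e^{-u/\tau}\le L^2$. The terms of (10) with $u>40\tau\log L$ thus contribute at most $\varepsilon^2L^{-35}$. The other terms contribute at least $\varepsilon^2L^{-30}$, so one of them has $|w^{p\tau+u}|\ge\varepsilon^2L^{-32}$. Its time is at most $T_1$, and is positive because $w^0=0$. □

### D.3 Proof of Theorem 2.4, part 2

**Cayley weights.** Let $W_0$ be the weight matrix of (4), of size $4k+1$. Its diagonal part has norm $\beta$, and its off-diagonal part has norm $\varepsilon\sqrt{2k}<(1-\beta)/2$. Put $\rho=(1+\beta)/2$ and $W_1=W_0/\rho$, so that $\|W_1\|<1$. Define the positive definite matrices $E=(I-W_1^\top W_1)^{1/2}$ and $E_*=(I-W_1W_1^\top)^{1/2}$. Since $W_1E=E_*W_1$, the matrix

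$$Q=\begin{pmatrix}W_1&-E_*\\E&W_1^\top\end{pmatrix}\oplus I_{d-8k-2}$$

is orthogonal.

Suppose its first block maps $(g,g')$ to $-(g,g')$. Then $g'=E_*^{-1}(I+W_1)g$ and

$$\big(E+(I+W_1)^\top E_*^{-1}(I+W_1)\big)g=0.$$

This matrix is positive definite, so $g=g'=0$. Thus $-1$ is not an eigenvalue of $Q$, and $Q$ is the Cayley transform of the skew-symmetric matrix $(I-Q)(I+Q)^{-1}$.

Take $W=\rho Q$ and give the added coordinates bias $-L^5$. The original coordinates satisfy $\|H^1\|\le L$ and $\sum_t\|H^t-H^{t-1}\|\le L/(1-\rho)\le2L^4$. By induction, the added coordinates remain zero and the original ones follow (4).

**Margin.** Let $Z_c^t$ be the clock coordinate of the selected state at node $0$, in the units of (4). The clock increases, so $Z_c^t$ is nondecreasing and $0\le Z_c^t\le c^t\le L^3$.

Suppose $x^-\ne x^+$. By Lemma 4.1, (5) is nonnegative at some time $1\le t\le T_1$, so $\sigma^t\ge1/2$. The clock increment is at least $\tau_q$, so $q^t\ge1/2$. Hence $Z_c^t\ge c^t/4\ge1/4$, and the score is at least $2$ from then on.

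Suppose $x^-=x^+$. All signals vanish, so $\sigma^t\le L^{-C'}$ at every time. Also $\sum_tq^t\le L\sum_t\|H^t-H^{t-1}\|\le2L^5$. Hence $Z_c^t\le2L^{8-C'}$. With $C'=9$, this is at most $1/8$, and the score never exceeds $1$.

**Resources.** The task is solved for every budget $T\ge T_1$, including $T=\infty$. By (3), $T_1=O(\mathcal T)$ and $1-\rho\ge\log L/(4T_1)$. Every quantity in Lemma 2.3 is bounded by an absolute power of $L$, so the gain is at most $L^{\nu_0}$ for an absolute constant $\nu_0$. □
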